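\documentclass{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PF}{\textsc{PF}}
\newcommand{\xPF}{\textsc{xPF}}

\title{Beyond Proportional Fairness:\\ Sharp Best-effort Guarantees for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krishnaswamy, Jiang, Wang, Cheng and Munagala showed that the Proportional Fairness (\PF) classifier has accuracy at least $\alpha$ on every perfectly classifiable group that makes up an $\alpha$ fraction of the data. If the best classifier for the group only has accuracy $\beta$, their guarantee falls to $\alpha\beta^2$. We strengthen this theorem in two settings, each time with a matching impossibility result.

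The first setting is their binary model, in which the hypothesis space is closed under complements. We give a classifier that keeps their guarantee in full and also has accuracy at least $\alpha$ on \emph{every} group with $\alpha\le(5-\sqrt5)/10\approx0.276$, however hard that group is to classify. The constant cannot be increased, and \PF{} does not have this property for any positive constant.

In the second setting, the hypothesis space is arbitrary and only groups of relative size at least a given $\alpha$ are protected. A single classifier guarantees each of them an accuracy of $\alpha\beta^2/(1-\alpha+\alpha\beta)$. This is optimal for all rational $\alpha$ and $\beta$. In the binary model, the optimal value is the larger of this number and $1/2$. Both classifiers can be approximated by one boosting procedure.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier is often deployed before anyone knows which groups in the population it may hurt. One response is to promise something to every subset of the data. Subsets differ in size and in difficulty, so such a promise is naturally expressed through two numbers: the fraction $\alpha$ of the data that the group makes up, and the accuracy $\beta$ of the best classifier for the group.

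\citet{KJWCM21} introduced these \emph{best-effort} guarantees. Their main theorem says that the randomized classifier \PF, which maximizes the sum of the logarithms of the individual accuracies, has accuracy at least $\alpha$ on each group with $\beta=1$. They deduce the bound $\alpha\beta^2$ for all other groups. Their impossibility result concerns only $\beta=1$, and the bound $\alpha\beta^2$ gives no credit for the points on which the group's best classifier errs. Since real groups are seldom perfectly classifiable, it matters whether more can be promised when $\beta<1$. A small instance suggests that it can.

\begin{example}\label{ex:intro}
The data consist of a set $A$ of $15$ points and a set $B$ of $5$ points. For each $j\in B$, the classifier $h_j$ is correct exactly on $A\cup\{j\}$, and its complement is correct exactly on $B\setminus\{j\}$. The minority $B$ has $\alpha=1/4$ and $\beta=4/5$, so $\alpha\beta^2=0.16$. The \PF{} classifier mixes the $h_j$ uniformly and gives $B$ an accuracy of $0.2$.

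Now move a total probability of $1/12$ to the complements, keeping the symmetry. Each point of $B$ gets accuracy $1/4$ and each point of $A$ gets $11/12$. Every perfectly classifiable group still receives its proportional share, and now $B$ does too.
\end{example}

This leads to our first question (Section~\ref{sec:all}): \emph{does a group need a perfect classifier in order to claim its proportional share?} In binary classification it does not, as long as it makes up at most $(5-\sqrt5)/10$ of the data. This threshold is exact.

Protecting arbitrarily small groups has a cost for the larger ones. Our second question (Section~\ref{sec:large}) is therefore: \emph{what is the best guarantee for groups of at least a given size?} We answer it in closed form, for binary as well as multi-class classification.

Both answers come from one method (Section~\ref{sec:compute}), which also yields an algorithm. The proofs appear in Appendix~\ref{app:proofs}.

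\subsection{Related literature}\label{sec:related}

The closest work is \citet{KJWCM21}, from which we take the model. For groups with $\beta=1$, their guarantee is the \emph{average fair share} axiom of \citet{ABM19}, who proved it for the Nash product rule in probabilistic voting with dichotomous preferences. \citet{ALLSV24} approximate this axiom by simple payment rules. The axiom constrains only groups that have a commonly approved outcome. \citet{SG22} exploit the two-sidedness of binary issues to give guarantees to groups of voters that need not agree, in a model where a separate decision is made on each issue. We are not aware of an earlier improvement of the bound $\alpha\beta^2$.

Another line of work maximizes the accuracy of the worst group above a given size \citep{HSNL18,MBPRS21,ZDSKR21}. In particular, \citet{ZDSKR21} do so by boosting randomized classifiers. That objective sets one common level for all groups, whereas our guarantees grow with the group's own size or best accuracy. Multi-group learning \citep{RY21,TH22,Oko26} competes with the best classifier of each group, but it needs a structured family of groups and uses predictors that are not mixtures of the given hypotheses.

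Our reduction is an instance of approachability \citep{Bla56}. The use of explicit target points in place of projections follows \citet{BS15}, and the weights are updated as in \citet{FS97}. What is new is the construction of the targets, together with the matching instances. The formula in Section~\ref{sec:large} is closely related to the known convex envelope of a product of two variables over a triangle (see \citealp{Lin05}), although our proof does not use that result.

\subsection{Our model and results}\label{sec:model}

An instance consists of a set $\NN$ of $n$ labeled points and a hypothesis space $\HH$. We write $u_i(h)=1$ if $h\in\HH$ is correct on point $i$, and $u_i(h)=0$ otherwise. Only the vector $u(h)\in\{0,1\}^\NN$ matters, so we may take $\HH$ to be finite and describe a classifier by the set on which it is correct. We exclude the trivial case in which all these sets are empty. For a randomized classifier $h\in\Delta(\HH)$, the number $u_i(h)$ is the probability that $h$ is correct on $i$.

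A \emph{group} is a nonempty set $g\subseteq\NN$. We put
\[
u_g(h)=\frac1{|g|}\sum_{i\in g}u_i(h),\qquad \alpha_g=\frac{|g|}{n},\qquad \beta_g=\max_{h\in\HH}u_g(h).
\]
An instance is \emph{complement-closed} if each $h\in\HH$ has a complement $\bar h\in\HH$ with $u_i(\bar h)=1-u_i(h)$ for all $i$. This is the standing assumption of \citet{KJWCM21} for binary labels. General instances cover multi-class classification, where their theorem holds as well. That theorem states that $h=h_{\PF}$, a maximizer of $\sum_i\ln u_i(h)$, satisfies
\begin{equation}\label{eq:P}
u_g(h)\ge\alpha_g\qquad\text{for all groups $g$ with }\beta_g=1. \tag{P}
\end{equation}

Our results involve the constant and the function
\[
\theta=\frac{5-\sqrt5}{10},\qquad \Phi(\alpha,\beta)=\frac{\alpha\beta^2}{1-\alpha+\alpha\beta}\quad\text{(with $\Phi(1,0)=0$)}.
\]
In Section~\ref{sec:all} we show that every complement-closed instance has a classifier that satisfies \eqref{eq:P} and gives each group at least $\min\{\alpha_g,\theta\}$ (Theorem~\ref{thm:xpf}). No larger constant works (Theorem~\ref{thm:theta}). We also sharpen the analysis of \PF{} itself, which shows that a different classifier is needed (Proposition~\ref{prop:pf}).

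In Section~\ref{sec:large} we fix a size $\alpha$. Every instance has a classifier that gives each group with $\alpha_g\ge\alpha$ at least $\max\{\Phi(\alpha,\beta_g),\alpha_g\beta_g^2\}$ (Theorem~\ref{thm:large}). The case $\alpha=1/n$ recovers the guarantee of \citet{KJWCM21}. Theorem~\ref{thm:largelb} supplies the matching instances.

\section{A stronger guarantee for all groups}\label{sec:all}

All instances in this section are complement-closed. We begin with the limit on how far \eqref{eq:P} can be extended.

\begin{restatable}{theorem}{thmtheta}\label{thm:theta}
For every rational $\alpha\in(\theta,1]$ there is a complement-closed instance on which each randomized classifier that satisfies \eqref{eq:P} has accuracy less than $\alpha$ on some group with $\alpha_g=\alpha$.
\end{restatable}

For $\alpha\le1/2$, the instances have the same shape as Example~\ref{ex:intro}. Once the minority exceeds a $\theta$ fraction of the data, it can need more probability than the majority is able to spare.

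\subsection{Extended Proportional Fairness (\xPF) classifier}

\begin{definition}[Extended Proportional Fairness]\label{def:xpf}
An \xPF{} classifier $h_{\xPF}$ maximizes the overall accuracy $u_\NN(h)$ among all $h\in\Delta(\HH)$ that satisfy \eqref{eq:P} and have $u_g(h)\ge\min\{\alpha_g,\theta\}$ for every group $g$.
\end{definition}

Our main result is that these constraints can always be met.

\begin{restatable}{theorem}{thmxpf}\label{thm:xpf}
Every complement-closed instance has a randomized classifier $h$ such that
\begin{enumerate}
\item[(a)] $u_g(h)\ge\alpha_g$ for every group $g$ with $\beta_g=1$, and
\item[(b)] $u_g(h)\ge\min\{\alpha_g,\theta\}$ for every group $g$.
\end{enumerate}
\end{restatable}

The resulting guarantee is strictly larger than $\alpha_g\beta_g^2$ on every group that is not perfectly classifiable.

\begin{restatable}{corollary}{corxpf}\label{cor:xpf}
For every group $g$,
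\[
u_g(h_{\xPF})\ge\max\Big\{\min\{\alpha_g,\theta\},\ \alpha_g\big(\beta_g^2+(1-\beta_g)^2\big)\Big\}.
\]
\end{restatable}

One may wonder whether a better analysis of \PF{} would give Theorem~\ref{thm:xpf}. The analysis can indeed be improved, but not that far.

\begin{restatable}{proposition}{proppf}\label{prop:pf}
On a complement-closed instance, every group $g$ satisfies
\[
u_g(h_{\PF})\ge\alpha_g\beta_g^2+(1-\beta_g)^2.
\]
For all rational $\alpha\in(0,1]$ and $\beta\in[\frac1{1+\alpha},1)$, there is a complement-closed instance in which equality holds for a group with $\alpha_g=\alpha$ and $\beta_g=\beta$.
\end{restatable}

\paragraph{Interpreting the results:}
Taking $\beta=1/(1+\alpha)$ in Proposition~\ref{prop:pf} shows that \PF{} can leave a group of relative size $\alpha$ with accuracy $\alpha/(1+\alpha)$. Hence \PF{} violates (b), whichever positive constant replaces $\theta$. For groups larger than $\theta n$, we do not claim that \xPF{} also meets the bound of Proposition~\ref{prop:pf}.

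Part (b) alone would be easy, since a fair coin toss between a classifier and its complement gives every point accuracy $1/2$. The content of Theorem~\ref{thm:xpf} is that (b) costs nothing in (a), even for groups that contain nearly all the data. Both terms in the minimum are best possible in the presence of (a). For $\theta$, this is Theorem~\ref{thm:theta}. For $\alpha_g$, take $\HH=\{h,\bar h\}$ with $h$ correct exactly on $g$, as \citet{KJWCM21} do. Then (a) forces the accuracy on $g$ to equal $\alpha_g$.

\section{The optimal guarantee for large groups}\label{sec:large}

We now allow arbitrary instances, and protect only the groups above a given size. Again we start with what cannot be done.

\begin{restatable}{theorem}{thmlargelb}\label{thm:largelb}
Let $\alpha,\beta\in(0,1]$ be rational. There is an instance on which each randomized classifier has accuracy at most $\Phi(\alpha,\beta)$ on some group with $\alpha_g=\alpha$ and $\beta_g=\beta$. If $\beta\ge1/2$, there is a complement-closed instance for which the same holds with $\max\{1/2,\Phi(\alpha,\beta)\}$ in place of $\Phi(\alpha,\beta)$.
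\end{restatable}

The condition $\beta\ge1/2$ loses nothing, because every group in a complement-closed instance has $\beta_g\ge1/2$. The next theorem shows that one classifier attains $\Phi$ for all values of $\beta$ at once.

\begin{restatable}{theorem}{thmlarge}\label{thm:large}
Take any instance, and let $\alpha=k/n$ with $k\in\{1,\dots,n\}$. There is a randomized classifier $h$ such that every group $g$ with $|g|\ge k$ satisfies
\[
u_g(h)\ge\max\big\{\Phi(\alpha,\beta_g),\ \alpha_g\beta_g^2\big\}.
\]
\end{restatable}

\begin{restatable}{corollary}{corvalue}\label{cor:value}
Let $\alpha,\beta\in(0,1]$ be rational. The largest accuracy that can be guaranteed, on every instance, to all groups with $\alpha_g=\alpha$ and $\beta_g=\beta$ is $\Phi(\alpha,\beta)$. For complement-closed instances and $\beta\ge1/2$, it is $\max\{1/2,\Phi(\alpha,\beta)\}$.
\end{restatable}

\paragraph{Interpreting the results:}
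The function $\Phi$ connects the proportional share $\Phi(\alpha,1)=\alpha$ with the guarantee $\Phi(1,\beta)=\beta$ of empirical risk minimization. It exceeds $\alpha\beta^2$ whenever $0<\beta<1$, by a factor that reaches $1/\beta$ at $\alpha=1$. For $\alpha=0.9$ and $\beta=0.8$ in the binary model, the earlier guarantee is $0.576$, the true worst case of \PF{} is $0.616$, and the optimum is about $0.702$. The restriction to large groups is necessary: Appendix~\ref{app:examples} shows that $\Phi$ cannot in general be combined with \eqref{eq:P} for the smaller groups.

\section{Computing the classifiers}\label{sec:compute}

For vectors $w,z\in\mathbb{R}^\NN$ and a set $S\subseteq\NN$, write
\[
z(S)=\frac1n\sum_{i\in S}z_i,\qquad \langle w,z\rangle=\frac1n\sum_{i\in\NN}w_iz_i.
\]
A vector $w$ with positive entries is \emph{normalized} if $\max_{h\in\HH}\langle w,u(h)\rangle=1$. Suppose that we want an accuracy of $f(g)$ on each group $g$ in a family $\GG$.

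\begin{definition}[Target]\label{def:target}
A \emph{target} for a normalized $w$ is a vector $z\in[0,5]^\NN$ such that $\langle w,z\rangle\le1$ and $z(g)\ge\alpha_gf(g)$ for all $g\in\GG$.
\end{definition}

A target is a fictitious vector of accuracies that meets all the demands and, at prices $w$, is worth no more than the best real classifier. It need not be achievable, and its entries may exceed $1$. Algorithm~\ref{alg:boost} turns targets into a real classifier, using one call to a weighted empirical risk minimization (ERM) oracle per round.

\begin{algorithm}[ht]
\caption{Boosting towards targets}\label{alg:boost}
\begin{algorithmic}
\STATE {\bfseries Input:} step size $\eta>0$, number of rounds $R$.
\STATE $L_i\gets0$ for all $i\in\NN$
\FOR{$t=1,\dots,R$}
\STATE $\pi_i\gets\exp(-\eta L_i)$ for all $i\in\NN$
\STATE $h_t\gets$ a maximizer of $\langle\pi,u(h)\rangle$ over $h\in\HH$
\STATE $z^t\gets$ a target for $w=\pi/\langle\pi,u(h_t)\rangle$
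\STATE $L_i\gets L_i+u_i(h_t)-z^t_i$ for all $i\in\NN$
\ENDFOR
\STATE {\bfseries Return:} the uniform mixture of $h_1,\dots,h_R$.
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemboost}\label{lem:boost}
Suppose that every normalized $w$ has a target. Then the output $h$ of Algorithm~\ref{alg:boost} satisfies
\[
u_g(h)\ge f(g)-\frac{9\eta}{2}-\frac{\ln(1/\alpha_g)}{\eta R}\qquad\text{for all }g\in\GG.
\]
Moreover, some $h\in\Delta(\HH)$ satisfies $u_g(h)\ge f(g)$ for all $g\in\GG$.
\end{restatable}

We prove Theorems~\ref{thm:xpf} and~\ref{thm:large} by giving explicit targets, which take $O(n\log n)$ arithmetic operations to compute. With $\eta=\eps/9$ and $R\ge18\ln(1/\alpha_0)/\eps^2$, the guarantees of either theorem therefore hold up to an additive $\eps$ on all the groups it covers that have $\alpha_g\ge\alpha_0$. For fixed $\alpha_0$, the number of oracle calls depends on neither $n$ nor $\HH$.

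\section{Conclusions}\label{sec:conclusions}

In binary classification, the proportional guarantee of \citet{KJWCM21} can be extended to all groups of relative size up to $(5-\sqrt5)/10$, and no further. For groups above a given size, the optimal best-effort guarantee is $\Phi$, apart from the option of a coin toss in the binary case.

Two questions remain open. Subject to \eqref{eq:P}, what is the best accuracy that can be promised to all groups of a relative size $\alpha>\theta$? And what replaces Theorem~\ref{thm:xpf} when there are more than two labels and $\HH$ is closed under permuting them?

\appendix

\section{Omitted proofs}\label{app:proofs}

In each construction of an instance, $n$ is chosen so that all the stated cardinalities are integers. We will repeatedly use the inequality $1/y\ge2r-r^2y$, valid for all $y>0$ and real $r$, and its consequence
\begin{equation}\label{eq:tangent}
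\min\{4,1/y\}\ge2r-r^2y\qquad\text{for $y>0$ and $0\le r\le2$.}
\end{equation}

\subsection{Proofs for Section~\ref{sec:all}}

\thmtheta*
\begin{proof}
If $\alpha>1/2$, let $\HH=\{h,\bar h\}$, where $h$ is correct on exactly half of the points. Every mixture has overall accuracy $1/2$. By averaging, it has accuracy at most $1/2$ on some group of size $\alpha n$.

Now let $\theta<\alpha\le1/2$, and let $\eps\in(0,1/2)$ be a small rational number. Partition $\NN$ into $A$ and $B$ with $|B|=\alpha n$. For each $S\subseteq B$ with $|S|=\eps|B|$, let $h_S$ be correct exactly on $A\cup S$. Let $\HH$ consist of these classifiers and their complements.

Suppose that $h$ satisfies \eqref{eq:P} and $u_B(h)\ge\alpha$. Let $\lambda$ be the total probability that $h$ puts on the classifiers $h_S$. Then $u_A(h)=\lambda$ and $u_B(h)=1-\eps-\lambda(1-2\eps)$, so
\[
\lambda\le\lambda_0:=\frac{1-\alpha-\eps}{1-2\eps}.
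\]
Apply \eqref{eq:P} to $A\cup S$ and average over $S$. This gives
\[
(1-\alpha)\lambda+\alpha\eps\big(1-\eps-\lambda(1-2\eps)\big)\ge(1-\alpha+\alpha\eps)^2.
\]
The left side is increasing in $\lambda$, because $\alpha\le1/2$. Substituting $\lambda_0$, we obtain
\[
D(\eps):=\frac{(1-\alpha)(1-\alpha-\eps)}{1-2\eps}+\alpha^2\eps-(1-\alpha+\alpha\eps)^2\ge0.
\]
However, $D(0)=0$ and
\[
D'(0)=(1-\alpha)(1-2\alpha)+\alpha^2-2\alpha(1-\alpha)=5\alpha^2-5\alpha+1.
\]
The roots of this quadratic are $\theta$ and $1-\theta$, so $D'(0)<0$. For small enough $\eps$ we have a contradiction.
\end{proof}

\thmxpf*
\begin{proof}
By Lemma~\ref{lem:boost}, which is proved in Appendix~\ref{app:boost}, it suffices to construct a target for each normalized $w$. We use two properties of $w$. First, $w(g)\le1$ whenever $\beta_g=1$. Second, for any $h\in\HH$,
\[
w(\NN)=\langle w,u(h)\rangle+\langle w,u(\bar h)\rangle\le2.
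\]
The value of $\theta$ enters through the identities
\begin{equation}\label{eq:golden}
\gamma:=\frac{\theta}{1-2\theta}=\frac{\sqrt5-1}{2},\qquad \gamma+\gamma^2=1.
\end{equation}

\medskip\noindent\emph{Step 1: the target.}
Let $B=\{i:w_i>1/\theta\}$ and $A=\NN\setminus B$. Put
\[
b=\frac{|B|}{n},\qquad m=\min\{b,\theta\},\qquad K=\frac1n\sum_{i\in A}(1-\theta w_i).
\]
The numbers $1-\theta w_i$ are nonnegative on $A$ and negative on $B$. Hence
\begin{equation}\label{eq:K}
K\ge1-\theta w(\NN)\ge1-2\theta>\theta.
\end{equation}
Set $p=m+m\theta/K$ and $q=1-m/K$. Then $0\le p\le2\theta<1$ and $0<q\le1$. Define
\[
z_i=\begin{cases}m,& i\in B,\\ p+\min\{4,\,q/w_i\},& i\in A.\end{cases}
\]
We have $z\in[0,5]^\NN$. Since $K=1-b-\theta w(A)$,
\begin{align*}
\langle w,z\rangle&\le m\,w(B)+p\,w(A)+q(1-b)\\
&=m\,w(\NN)+(1-b)-\frac mK\big(1-b-\theta w(A)\big)\\
&\le2m+1-b-m\le1.
\end{align*}

\medskip\noindent\emph{Step 2: the demands in (b).}
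Every $i\in A$ has $q/w_i\ge q\theta$, so $z_i\ge p+q\theta=m+\theta$. In particular, $z_i\ge m$ for all $i$. Take a group $g$, and let $c=\min\{\alpha_g,\theta\}$. If $m\ge c$, then $z(g)\ge c\alpha_g$. If $m<c$, then $m<\theta$ and so $b=m$. At least $(\alpha_g-m)n$ points of $g$ then lie in $A$, and
\[
z(g)\ge m\alpha_g+\theta(\alpha_g-m)\ge mc+c(\alpha_g-m)=c\alpha_g.
\]

\medskip\noindent\emph{Step 3: reducing the demands in (a) to two inequalities.}
Let $\beta_g=1$ and write $s=\alpha_g$. We must show that $z(g)\ge s^2$. By Step 2 we may assume that $d:=s-\theta>0$. Put
\[
x=\frac{|g\cap B|}{n},\qquad t=\frac{|g\cap A|}{n}=s-x,\qquad v=1-\frac x\theta.
\]
From $w(g)\le1$ and $w(g\cap B)\ge x/\theta$ we get $x\le\theta$ and $w(g\cap A)\le v$. Thus $t>0$, and therefore $0<v\le1$. As $x\le b$, we also have
\[
x\le m\le\theta.
\]
Keeping only the terms of $K$ that belong to $g\cap A$ gives $K\ge t-\theta v=d$. Together with \eqref{eq:K}, this shows that
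\begin{equation}\label{eq:delta}
K\ge\delta:=\max\{d,\,1-2\theta\}.
\end{equation}

Summing \eqref{eq:tangent} over $i\in g\cap A$, applied to the numbers $w_i/q$, yields
\[
z(g)\ge mx+pt+2rt-r^2v/q\qquad\text{for all }r\in[0,2].
\]
If $qt/v\ge2$, take $r=2$. Then $z(g)\ge x^2+2t\ge x^2+t(s+x)=s^2$, and we are done.

Otherwise take $r=qt/v$, and introduce
\[
\rho=\frac tv,\qquad y=\rho-\theta=\frac dv\ge d.
\]
We obtain $z(g)\ge mx+pt+q\rho t=\ell(m)$, where
\[
\ell(\mu):=\mu s+\rho t-\frac{\mu ty}{K}.
\]
With all other quantities held fixed, $\ell$ is affine in $\mu$. Since $m\in[x,\theta]$, it remains to prove that $\ell(x)\ge s^2$ and $\ell(\theta)\ge s^2$.

\medskip\noindent\emph{Step 4: the two endpoints.}
We have $\rho-s=y-d=(1-v)y=xy/\theta$. Hence, by \eqref{eq:K},
\[
\ell(x)-s^2=t(\rho-s)-\frac{xty}{K}=xty\Big(\frac1\theta-\frac1K\Big)\ge0.
\]
For the other endpoint, substitute $t=\rho d/y$, $\rho=y+\theta$ and $s=d+\theta$. Using $K\ge\delta\ge d$ from \eqref{eq:delta},
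\begin{align*}
\frac{\ell(\theta)-s^2}{d}
&=\frac{(y+\theta)^2}{y}-\frac{\theta(y+\theta)}{K}-d-\theta\\
&\ge\frac{(y+\theta)^2}{y}-\frac{\theta(y+\theta)}{\delta}-\delta-\theta\\
&=(y-\delta)\Big(1-\frac\theta\delta-\frac{\theta^2}{y\delta}\Big).
\end{align*}
If $y\ge\delta$, then $\theta/y\le\theta/\delta\le\gamma$, so the second factor is at least $1-\gamma-\gamma^2=0$ by \eqref{eq:golden}. If $y<\delta$, then $d\le y<\delta$, which forces $\delta=1-2\theta$. In that case $\theta/\delta=\gamma$ and $\theta/y>\gamma$, so both factors are negative. In both cases the product is nonnegative. Thus $z$ is a target.
\end{proof}

\corxpf*
\begin{proof}
The first bound is part (b) of Theorem~\ref{thm:xpf}. For the second, split $g$ into the set $T$ on which its best classifier is correct and the rest $E$. The complement of that classifier is correct on $E$. Applying part (a) to each nonempty part gives
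\[
\alpha_g\,u_g(h_{\xPF})\ge(|T|/n)^2+(|E|/n)^2=\alpha_g^2\big(\beta_g^2+(1-\beta_g)^2\big).\qedhere
\]
\end{proof}

\proppf*
\begin{proof}
Write $u=u(h_{\PF})$. Its entries are positive, since a coin toss already gives a finite objective value. Let $w_i=1/u_i$. As in \citet{KJWCM21}, differentiating the objective in the direction of $h$ gives
\begin{equation}\label{eq:foc}
\langle w,u(h)\rangle\le1\qquad\text{for all }h\in\HH.
\end{equation}
By concavity this condition is also sufficient for optimality. By strict concavity the optimal vector $u$ is unique.

Fix $g$, and abbreviate $\alpha=\alpha_g$ and $\beta=\beta_g$. Every classifier has accuracy at least $1-\beta$ on $g$, because its complement has accuracy at most $\beta$. If $1-\beta\ge\alpha\beta$, then $1-\beta=\beta(1-\beta)+(1-\beta)^2\ge\alpha\beta^2+(1-\beta)^2$, and the bound follows.

Otherwise put $r_1=\alpha\beta>r_2=1-\beta$, and split $g=T\cup E$ as in the previous proof. By \eqref{eq:foc}, $w(T)\le1$ and $w(\NN)\le2$. Every $w_i$ is at least $1$, so $w(g)\le2-(1-\alpha)=1+\alpha$. Use $u_i\ge2r-r^2w_i$ with $r=r_1$ on $T$ and $r=r_2$ on $E$:
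\begin{align*}
\alpha\,u_g(h_{\PF})&\ge2r_1^2+2\alpha r_2^2-(r_1^2-r_2^2)\,w(T)-r_2^2\,w(g)\\
&\ge r_1^2+\alpha r_2^2=\alpha\big(\alpha\beta^2+(1-\beta)^2\big).
\end{align*}

For equality, partition $\NN$ into $A$, $T$ and $E$, of relative sizes $1-\alpha$, $\alpha\beta$ and $\alpha(1-\beta)$. Take one classifier that is correct exactly on $A\cup E$. For each $S\subseteq T$ with $|S|=\alpha|T|$, take one that is correct exactly on $A\cup S$. Add all complements.

Put probability $1-\beta$ on the first classifier, and spread the remaining $\beta$ uniformly over the sets $A\cup S$. The accuracies on $A$, $T$ and $E$ are then $1$, $\alpha\beta$ and $1-\beta$. Their reciprocals $w$ satisfy $w(A)=1-\alpha$, $w(T)=1$ and $w(E)=\alpha$. So \eqref{eq:foc} holds with equality for every classifier, and this mixture is a \PF{} classifier.

On $g=T\cup E$, the deterministic classifiers have accuracies $1-\beta$, $\alpha\beta$, $\beta$ and $1-\alpha\beta$. Since $\beta\ge1/(1+\alpha)\ge1/2$, the largest of these is $\beta$. The mixture has accuracy $\alpha\beta^2+(1-\beta)^2$ on $g$.
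\end{proof}

\subsection{Proofs for Section~\ref{sec:large}}

\thmlargelb*
\begin{proof}
Let $\varphi\in[0,\alpha(1-\beta)]$ be rational, and fix $F\subseteq\NN$ with $|F|=\varphi n$. For each $S\subseteq\NN\setminus F$ with $|S|=\alpha\beta n$, include a classifier $h_S$ that is correct exactly on $S$. Consider the random group $g=F\cup S'$, where $S'$ is a uniformly random subset of $\NN\setminus F$ of size $(\alpha-\varphi)n$. We always have $\alpha_g=\alpha$. Since $\alpha-\varphi\ge\alpha\beta$, we also have $\beta_g=\beta$. For every $S$,
\[
\mathbb{E}\,[u_g(h_S)]=a(\varphi):=\beta\,\frac{\alpha-\varphi}{1-\varphi}.
\]
The same identity holds for every mixture of the $h_S$. Taking $\varphi=\alpha(1-\beta)$ gives $a(\varphi)=\Phi(\alpha,\beta)$ and proves the first claim.

For the second claim, suppose first that $\alpha\beta\ge1/2$, and add the complements to this instance. A complement is correct on $(1-\alpha\beta)n\le\alpha\beta n$ points, so $\beta_g$ is still $\beta$. Its expected accuracy on $g$ is $1-a(\varphi)$. It therefore suffices to choose $\varphi$ with $a(\varphi)=\max\{1/2,\Phi(\alpha,\beta)\}$. If $\Phi(\alpha,\beta)\ge1/2$, take $\varphi=\alpha(1-\beta)$. If not, then $a(0)=\alpha\beta\ge1/2>a(\alpha(1-\beta))$. The equation $a(\varphi)=1/2$ then has a solution in the allowed interval, and this solution is rational.

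Finally, suppose that $\alpha\beta<1/2$. Then also $\alpha(1-\beta)<1/2$. Let $\HH=\{h,\bar h\}$, where $h$ is correct on exactly half of the points. Choose groups $g_1$ and $g_2$ of size $\alpha n$ with $u_{g_1}(h)=\beta$ and $u_{g_2}(h)=1-\beta$. Both have best accuracy $\beta$. Under every mixture their accuracies add up to $1$, so one of them is at most $1/2$.
\end{proof}

\thmlarge*
\begin{proof}
By Lemma~\ref{lem:boost}, it suffices to construct a target for each normalized $w$. Put $\omega_i=w_i/n$, so that $\sum_{i\in S}\omega_i\le1$ for every set $S$ on which some classifier is correct. Number the points so that $\omega_1\ge\dots\ge\omega_n$.

\medskip\noindent\emph{Step 1: the target.}
Define
\[
\tau_j=\frac{(k-j)^2}{n-j}\quad(0\le j<k),\qquad\tau_k=0.
\]
Both $k-j$ and $(k-j)/(n-j)$ are nonincreasing in $j$, hence so is $\tau_j$. Let $J$ be the least $j\in\{0,\dots,k-1\}$ with $\omega_{j+1}\tau_{j+1}\le1$. It exists because $\tau_k=0$. By this choice,
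\begin{equation}\label{eq:cut}
\omega_i\tau_J>1\ \text{ for }i\le J,\qquad\omega_i\tau_{J+1}\le1\ \text{ for }i>J.
\end{equation}
Let $M=n-J$, and set
\[
z_i=\begin{cases}0,&i\le J,\\ \min\{4,\,1/(M\omega_i)\},&i>J.\end{cases}
\]
Then $z\in[0,4]^\NN$ and $\langle w,z\rangle=\sum_i\omega_iz_i\le1$.

\medskip\noindent\emph{Step 2: the total received by a group.}
Let $|g|\ge k$. There is nothing to prove if $\beta_g=0$, so assume that $c:=\beta_g|g|\ge1$. Put $e=|g|-c$ and $Z=\sum_{i\in g}z_i$. Let $T$ consist of the $c$ points of $g$ with the largest indices. All of these indices exceed $e$. Some classifier is correct on $c$ points of $g$, and $T$ is a lightest subset of $g$ of this size. Hence $\sum_{i\in T}\omega_i\le1$.

\emph{Case $e<J$.} Let $r=c/(n-e)\le1$. Since $c\ge k-e$,
\[
r\ge\frac{k-e}{n-e}\ge\frac{k-J}{n-J},\qquad\text{and so}\qquad r^2M\ge\tau_J.
\]
For $i>J$, \eqref{eq:tangent} gives $z_i\ge2r-r^2M\omega_i$. For $i\le J$, \eqref{eq:cut} gives $r^2M\omega_i>1\ge2r-r^2$, and so $z_i=0\ge2r-r^2M\omega_i-r^2$. At most $J-e$ points of $T$ have an index $i\le J$. Summing over $T$,
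\begin{equation}\label{eq:case1}
Z\ge2rc-r^2M-r^2(J-e)=2rc-r^2(n-e)=\frac{c^2}{n-e}.
\end{equation}

\emph{Case $e\ge J$.} All indices in $T$ exceed $J$, and $c\le M$. Using \eqref{eq:tangent} with $r=c/M$ gives $\sum_{i\in T}z_i\ge c^2/M$. At least $e-J$ points of $g\setminus T$ also have an index above $J$. By \eqref{eq:cut} and $\tau_{J+1}\le M$, each of them has $z_i\ge\tau_{J+1}/M$. Thus
\begin{equation}\label{eq:case2}
Z\ge\frac{c^2+(e-J)\tau_{J+1}}{n-J}.
\end{equation}

\medskip\noindent\emph{Step 3: the two guarantees.}
In both cases $Z\ge c^2/n$, that is, $Z/|g|\ge\alpha_g\beta_g^2$.

Next let $|g|=k$. Then $c=k-e$ and $c^2=(n-e)\tau_e$. We claim that $Z\ge\tau_e$. For $e<J$ this is \eqref{eq:case1}, and for $e=J$ it is \eqref{eq:case2}. For $e>J$ we have $\tau_{J+1}\ge\tau_e$, so the numerator in \eqref{eq:case2} is at least $(n-e)\tau_e+(e-J)\tau_e=(n-J)\tau_e$. This proves the claim, and therefore
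\[
\frac Zk\ge\frac{c^2}{k(n-e)}=\frac{\alpha\beta_g^2}{1-\alpha(1-\beta_g)}=\Phi(\alpha,\beta_g).
\]

Finally let $|g|>k$, and let $g'$ be a uniformly random subset of $g$ of size $k$. Evaluating the best classifier for $g$ on $g'$ shows that $\mathbb{E}\,[\beta_{g'}]\ge\beta_g$. The function $\Phi(\alpha,\cdot)$ is convex and nondecreasing on $[0,1]$. By the case $|g|=k$ and Jensen's inequality,
\[
\frac Z{|g|}=\mathbb{E}\Big[\frac1k\sum_{i\in g'}z_i\Big]\ge\mathbb{E}\,[\Phi(\alpha,\beta_{g'})]\ge\Phi(\alpha,\beta_g).
\]
Since $Z/|g|=z(g)/\alpha_g$, the vector $z$ is a target.
\end{proof}

\corvalue*
\begin{proof}
Theorem~\ref{thm:largelb} gives the upper bounds. Theorem~\ref{thm:large} attains $\Phi(\alpha,\beta)$. On a complement-closed instance, the uniform mixture of a classifier and its complement attains $1/2$.
\end{proof}

\subsection{Proof for Section~\ref{sec:compute}}\label{app:boost}

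\lemboost*
\begin{proof}
This is the standard potential argument for multiplicative weights. Let $W=\frac1n\sum_i\exp(-\eta L_i)$, which starts at $1$. In round $t$, the increments $u_i(h_t)-z_i^t$ lie in $[-5,1]$. Their mean under the distribution proportional to $\pi$ is nonnegative, because $\langle w,u(h_t)\rangle=1\ge\langle w,z^t\rangle$. By Hoeffding's lemma, the round multiplies $W$ by at most $\exp(6^2\eta^2/8)$. After $R$ rounds, Jensen's inequality gives, for each group $g$,
\[
\alpha_g\exp\Big(-\frac{\eta}{|g|}\sum_{i\in g}L_i\Big)\le W\le\exp\Big(\frac{9\eta^2R}{2}\Big).
\]
Taking logarithms,
\[
u_g(h)-\frac1R\sum_{t=1}^R\frac{z^t(g)}{\alpha_g}=\frac{1}{R|g|}\sum_{i\in g}L_i\ge-\frac{9\eta}{2}-\frac{\ln(1/\alpha_g)}{\eta R}.
\]
For $g\in\GG$, each $z^t(g)/\alpha_g$ is at least $f(g)$. This proves the first claim. For the second, take $\eta=R^{-1/2}$, let $R\to\infty$, and pass to a convergent subsequence in the compact set $\Delta(\HH)$.
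\end{proof}

\section{Omitted examples}\label{app:examples}

The following examples show that the classifier of Theorem~\ref{thm:large} cannot also be required to satisfy \eqref{eq:P} for the groups with $|g|<k$.

\begin{example}
Let $\alpha\in(0,1]$ and $\beta\in(0,1)$ be rational. One classifier is correct exactly on a set $T$ of $\alpha\beta n$ points, and each remaining point has a classifier that is correct on that point alone. Property \eqref{eq:P} forces probability $\alpha\beta$ on the first classifier and $1/n$ on each of the others. A group $g\supseteq T$ of size $\alpha n$ has $\beta_g=\beta$ and receives $\alpha\beta^2+(1-\beta)/n$. For large $n$ this is less than $\Phi(\alpha,\beta)$. Moreover, a group disjoint from $T$ receives only $1/n$, so Theorem~\ref{thm:xpf} fails without closure under complements.
\end{example}

\begin{example}
Let $\HH=\{h,\bar h\}$, where $h$ has overall accuracy $\beta\in(1/2,1)$. Property \eqref{eq:P} forces probability $\beta$ on $h$. The group $\NN$ then receives $\beta^2+(1-\beta)^2$, which is less than $\Phi(1,\beta)=\beta$.
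\end{example}

\end{document}
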